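# On the Size of Linear Selection Criteria for Clusters Larger than a Pair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neighbor-Joining (NJ) finds two neighbors among $n$ taxa by comparing $\binom n2$ linear functions of the distances. Bryant proved that its formula is essentially the only one that is linear, permutation equivariant and consistent. We ask whether a linear criterion can select anything larger than a pair. Suppose that a criterion is linear in the pairwise distances and, on every binary tree with positive edge lengths, selects a true split with at least three taxa on each side. We show that it must compare $2^{\Omega(n)}$ candidates. No symmetry is assumed. The bound extends to deterministic adaptive procedures: with polynomially many linear candidates per round, $\Omega(n/\log n)$ rounds are needed. Both bounds are tight up to the implied constants.

## 1 Introduction

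The Neighbor-Joining method (Saitou and Nei, 1987; Studier and Keppler, 1988) builds a tree from the outside in. Given distances $\delta$ on $n$ taxa, it joins a pair $x,y$ with the least value of

$$\delta(x,y)-\frac1{n-2}\sum_z\big(\delta(x,z)+\delta(y,z)\big).$$

When $\delta$ comes from a tree, this pair is a pair of neighbors. Charleston et al. (1993) showed that the coefficient $\frac1{n-2}$ cannot be changed. Bryant (2005) went further: every linear, permutation equivariant and consistent criterion ranks pairs exactly as NJ does.

That theorem takes it as given that the thing to be selected is a pair. One might prefer a larger cluster, or a deep edge at which to divide the problem in two. Linear criteria can supply these. The ordinary and balanced minimum evolution criteria are linear and consistent (Rzhetsky and Nei, 1993; Desper and Gascuel, 2004), and they select an entire tree. However, they compare $(2n-5)!!$ candidates.

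It is natural to expect a gradual transition between these extremes. For $n\ge7$, every binary tree has a split with three or four taxa on its smaller side. (Root the tree at a leaf and take a minimal clade with at least three taxa.) There are only $O(n^4)$ such splits to choose from.

We show that there is no gradual transition. For large $n$, more than $2^{n/40000}$ candidates are required under the following assumptions:

- every candidate is scored by a linear function of the pairwise distances;
- every candidate names a split with at least three taxa on each side;
- on the distances of any binary tree with positive edge lengths, the winner names a split of that tree.

Many candidates may name the same split, and some taxa may be treated differently from others. The result also covers a sequence of selections, each designed in the light of the earlier winners. The bound then applies to the product of the numbers of candidates.

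In the other direction, $2^{n+2k}$ candidates suffice to select a split with at least $k$ taxa on each side, for $3\le k\le n/3$. The least number of candidates is therefore polynomial for $k=2$, and $2^{\Theta(n)}$ throughout the range $3\le k\le n/3$. We also prove two exact results under Bryant's symmetry axiom.

We know of no earlier lower bound for this problem beyond counting the possible outputs. Query bounds for tree reconstruction concern queries about two or three taxa (Hein, 1989; Emamjomeh-Zadeh and Kempe, 2018), whereas each of our scores may use the whole matrix. Our viewpoint is the polyhedral one of Eickmeyer et al. (2008), who treat all the scores in a run of NJ as linear functions of the input. Haws et al. (2011) fix clades to pass to faces of the balanced minimum evolution polytope, and we apply a similar device to arbitrary linear scores.

Section 2 defines the model and gives the upper bound. Section 3 proves the lower bound, which is the main result. Section 4 treats equivariant criteria, and Section 5 examines the assumptions.

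## 2 Definitions and notation

For standard facts about trees and splits see Semple and Steel (2003). Logarithms are to base two.

### 2.1 Splits and linear scores

Let $X$ be a set of $n$ taxa. A *tree* is a binary phylogenetic tree on $X$ with positive edge lengths. Its path lengths form an *additive distance*. Deleting an edge gives a *split* of $X$, and deleting an internal vertex divides $X$ into three *branches*. A *cherry* is a pair of taxa adjacent to the same vertex.

For $S\subseteq X$, let $\delta_S(x,y)$ be $1$ if exactly one of $x,y$ lies in $S$, and $0$ otherwise. We write $\delta_x$ for $\delta_{\{x\}}$. The additive distances with a given topology are the positive combinations of the $\delta_S$ over its splits.

A *linear score* is a function

$$L(\delta)=\sum_{\{x,y\}}L[x,y]\,\delta(x,y),$$

where the sum is over pairs of distinct taxa. Its *support* is the graph on $X$ whose edges are the pairs with $L[x,y]\ne0$. Its *row sum* at $x$ is $L(\delta_x)=\sum_{y\neq x} L[x,y]$. For every $S\subseteq X$,

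$$L(\delta_S)=\sum_{x\in S}L(\delta_x)-2\sum_{\{x,y\}\subseteq S}L[x,y].\tag{1}$$

For disjoint non-empty sets $A,B$, we let $\delta(A,B)$ denote the average of $\delta(a,b)$ over $a\in A$ and $b\in B$.

### 2.2 Selection procedures

A *linear selection* is a list $L_1,\dots,L_N$ of linear scores, called *candidates*. Its *outcome* on $\delta$ is the least index $i$ that minimizes $L_i(\delta)$.

A *linear procedure* performs a bounded number of linear selections, one per *round*, and then outputs a split. Each selection is determined by the earlier outcomes. The output is determined by the whole sequence of outcomes, which we call a *run*. A *criterion* is a procedure with one round. The first $r$ steps of NJ form a linear procedure, because the reduced distances are linear in $\delta$ once the earlier joins are known.

A procedure is *consistent* if, on the additive distance of any tree, it outputs a split of that tree. A procedure that is correct however ties are broken is consistent in this sense.

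The *cost* $\kappa$ of a procedure is the maximum over runs of $\sum_j\log N_j$, where $N_j$ is the number of candidates in round $j$. If outcomes are drawn uniformly at random, every run has probability at least $2^{-\kappa}$. Hence there are at most $2^\kappa$ runs.

We will use trees whose edge lengths are on very different scales. Let $\Sigma=(S_1,\dots,S_r)$ be a list of subsets of $X$. A candidate $L_i$ in a selection *survives* $\Sigma$ if the vector $(L_i(\delta_{S_1}),\dots,L_i(\delta_{S_r}))$ is lexicographically least among the candidates. Appending a set $S$ to $\Sigma$ retains exactly those survivors with the least value of $L_i(\delta_S)$.

Suppose that the non-empty sets in $\Sigma$ define exactly the splits of a binary tree, with repetition allowed. Then

$$d_\varepsilon=\sum_{j=1}^r\varepsilon^j\delta_{S_j}\tag{2}$$

is an additive distance with that topology. For all sufficiently small $\varepsilon>0$, the minimizers of $L_i(d_\varepsilon)$ are exactly the survivors of $\Sigma$.

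### 2.3 A consistent criterion for large splits

Let $L$ have non-negative coefficients, let $d$ be additive, and let $o$ be an internal vertex of its tree. Since $d(x,y)\le d(x,o)+d(y,o)$, we have

$$L(d)\le\sum_{x\in X}L(\delta_x)\,d(x,o).\tag{3}$$

Equality holds exactly when no edge of the support of $L$ lies within a branch at $o$. This is the familiar relation between matchings and medians (see Tamir and Mitchell, 1998).

Let $H\subseteq X$ have odd size $h\ge3$. A tripartition $\{A,B,C\}$ of $H$ is *balanced* if each part has fewer than $h/2$ elements. Direct every edge of a tree towards the side holding most of $H$, and let $o$ be a sink. Then $o$ is internal, and its branches induce a balanced tripartition of $H$. We call this the *central* tripartition. For any balanced tripartition, put

$$M_\delta(A,B,C)=(h-2|C|)\,\delta(A,B)+(h-2|B|)\,\delta(A,C)+(h-2|A|)\,\delta(B,C).\tag{4}$$

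This score has row sum $2$ at every taxon of $H$. Its coefficients are positive between different parts and zero elsewhere. By (3) we have $M_d\le2\sum_{x\in H}d(x,o)$, with equality exactly when no branch at $o$ meets two parts. Thus the central tripartition is the unique maximizer of $M_d$.

**Theorem 1** *Let $3\le k\le n/3$. There is a consistent linear criterion with at most $2^{n+2k}$ candidates whose output has at least $k$ taxa on each side. For fixed $k$ and large $n$, the same split can be found on additive distances in $O(n/\log n)$ rounds with at most $n$ candidates each.*

**Proof**

We maximize scores, which is the same as minimizing their negatives. Fix $H\subseteq X$ of odd size $h\in\{3k-2,3k-1\}$. A candidate consists of a balanced tripartition $\{A,B,C\}$ of $H$ and a set $W\subseteq X-H$. The parts of each tripartition are named once and for all, with $A$ a largest part. There are at most $3^h2^{n-h}\le2^{n+2k}$ candidates.

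The output is the split between $A\cup W$ and its complement. Both sides have at least $k$ taxa, since $|B|+|C|>|A|\ge k$.

For $z\notin H$ let

$$\varphi_A(z)=\delta(\{z\},A)-\tfrac12\big(\delta(A,B)+\delta(A,C)-\delta(B,C)\big),$$

and define $\varphi_B(z)$ and $\varphi_C(z)$ symmetrically. Each has row sum $1$ at $z$ and $0$ at every other taxon. The score of the candidate is

$$M_\delta(A,B,C)+\frac1n\left(\sum_{z\in W}\frac{\varphi_B(z)+\varphi_C(z)}2+\sum_{z\notin H\cup W}\varphi_A(z)\right).\tag{5}$$

For every candidate, the row sums are $2$ on $H$ and $1/n$ elsewhere. The averages $\delta(A,B)$, $\delta(A,C)$ and $\delta(B,C)$ each have coefficient at least $\frac12$. So all coefficients are non-negative, and (3) gives the same upper bound for all candidates.

Equality holds exactly when the tripartition is central, no taxon of $W$ is in the branch containing $B$ or the branch containing $C$, and no taxon outside $H\cup W$ is in the branch containing $A$. Exactly one candidate meets these conditions, and for it $A\cup W$ is a branch at $o$.

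For the second statement, first select the tripartition using (4). The bracket in (5) has a separate term for each $z$. It can therefore be maximized over $\lfloor\log n\rfloor$ taxa at a time. □

## 3 Necessity of exponentially many candidates

We consider procedures with the following properties.

**(S1)** The procedure is *consistent*.

**(S2)** Every output has *at least three taxa on each side*.

**(S3)** The procedure is *linear*, as defined in Section 2.2. In particular it is deterministic, and it sees the distances only through the outcomes of linear selections.

**Theorem 2** *For all sufficiently large $n$, every procedure satisfying (S1), (S2) and (S3) has cost greater than $n/40000$.*

Given a procedure of smaller cost, we build a tree on which it fails. The longest internal edges form a path, with taxa attached in random order and a large unresolved group at each end. Claims 1–3 show that candidates which tie on this path cannot differ on many disjoint pairs. Claim 4 uses a few cherries to make every outcome independent of what is left of the two groups. We then resolve the groups so as to contradict the output.

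We start with an estimate for random step functions. Call a function on $[1,2]$ *small* if the set where it is non-zero has length at most $1/64$.

**Claim 1** *Let $f$ be a step function on $[1,2]$, let $c_1,\dots,c_u$ be non-zero reals, and let $t_1,\dots,t_u$ be independent and uniform on $[0,2]$. Then $g(t)=f(t)+\sum_{i:\,t_i\le t}c_i$ is small with probability at most $(3/4)^u$.*

Let $g'$ be an independent copy of $g$. If both are small, then $g-g'$ is non-zero on a set of length at most $1/32$.

Condition on exactly $j\ge1$ of the $2u$ random points falling in $(1,2)$. Almost surely they are distinct and cut $[1,2]$ into $j+1$ gaps. The function $g-g'$ is constant on each gap and takes different values on adjacent gaps. Form $s=\lceil j/2\rceil$ disjoint pairs of adjacent gaps, starting from the left. If $g$ and $g'$ are both small, we can choose one gap from each pair so that the chosen gaps have total length at most $1/32$.

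The gap lengths are exchangeable. The total length of $s$ specified gaps is therefore distributed as the $s$th smallest of $j$ uniform points in $[0,1]$. It is at most $1/32$ with probability at most $\binom js32^{-s}$. So the conditional probability that both functions are small is at most

$$2^s\binom js32^{-s}\le2^j16^{-s}\le2^{-j}.$$

The bound $2^{-j}$ also holds for $j=0$. As $j$ is binomial with parameters $2u$ and $\frac12$, the expectation of $2^{-j}$ is $(3/4)^{2u}$. Taking square roots gives the claim. ∘

Now give each taxon $x$ a *time* $t_x$, independently and uniformly on $[0,3]$. We may assume that the times are distinct and are not integers. Put

$$P_t=\{x:t_x\le t\},\qquad U_0=P_1,\qquad V_0=X-P_2.$$

A linear score $D$ is *undetected* if

$$\sum_{y:\,t_y<t_x}D[x,y]=0\qquad\text{for every }x\text{ with }1<t_x\le2.\tag{6}$$

**Claim 2** *If the support of a fixed linear score $D$ contains a matching with $m$ edges, then $D$ is undetected with probability at most $2e^{-m/2000}$.*

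For a taxon $x$ with $t_x>t$, let $g_x(t)=\sum_{y\in P_t}D[x,y]$. Let $b(t)$ be the number of such taxa with $g_x(t)\ne0$, and put $J=\int_1^2b(t)\,dt$. We show that $J$ is usually large, and then that a large $J$ makes (6) unlikely.

Condition on $V_0$. The times of the other taxa are then independent and uniform on $[0,2]$. Let $E$ be the set of matching edges with exactly one end in $V_0$. Call an edge of $E$ *quiet* if $g_x$ is small, where $x$ is its end in $V_0$.

Fix $I\subseteq E$ and examine its edges in a fixed order. For the edge with end $x\in V_0$, reveal the times of all neighbors of $x$ in the support that lie outside $V_0$ and have not yet been revealed. This determines $g_x$ on $[1,2]$. If $u$ new times are revealed, Claim 1 shows that the edge is quiet with conditional probability at most $(3/4)^u$. The numbers $u$ do not depend on the revealed times. They sum to at least $|I|$, since the other end of every edge of $I$ is revealed. Hence all edges of $I$ are quiet with probability at most $(3/4)^{|I|}$.

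Let $Y$ be the number of edges of $E$ that are not quiet. Expanding the product

$$2^{-Y}=\prod_{e\in E}\frac{1+\mathbf 1[e\text{ is quiet}]}2$$

gives $\mathbb E[2^{-Y}\mid V_0]\le(7/8)^{|E|}$. Each matching edge belongs to $E$ independently with probability $4/9$, so $\mathbb E[2^{-Y}]\le(17/18)^m$. Since $J\ge Y/64$, Markov's inequality gives

$$\Pr[J\le m/960]\le\Pr[Y\le m/15]\le2^{m/15}(17/18)^m\le e^{-m/2000}.\tag{7}$$

For the second step, drop the conditioning on $V_0$ and regard $t_x$ as the arrival time of $x$. Each waiting taxon arrives at rate $1/(3-t)$. Condition on the history up to time $1$. A history on $(1,2]$, in which specified taxa arrive at times $s_1<\dots<s_r$, has density

$$\prod_{i=1}^r\frac1{3-s_i}\ \exp\left(-\int_1^2\frac{w(t)}{3-t}\,dt\right),$$

where $w(t)$ is the number of waiting taxa.

Compare this with the process in which a waiting taxon $x$ has rate zero whenever $g_x(t)\ne0$, and its usual rate otherwise. The histories possible in the new process are exactly those satisfying (6). Their density is given by the same formula, with $w(t)-b(t)$ in place of $w(t)$. On these histories the ratio of the old density to the new one is

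$$\exp\left(-\int_1^2\frac{b(t)}{3-t}\,dt\right)\le e^{-J/2}.$$

The new density integrates to one. Therefore the probability that $D$ is undetected and $J>m/960$ is at most $e^{-m/1920}$. Adding (7) proves the claim. ∘

Fix a procedure satisfying (S2) and (S3), with cost $\kappa\le n/40000$. A *record* is a run together with an ordered pair of candidates, possibly equal, from each of its selections. The *differences* of the record are the linear scores obtained by subtracting one member of each pair from the other. There are at most $2^\kappa4^\kappa=8^\kappa$ records.

**Claim 3** *For large $n$ the times can be chosen so that both of the following hold.*

*(a) If all differences of a record are undetected, then every matching in the union of their supports has at most $n/8$ edges.*

*(b) If $A$ is $\emptyset$, $X$, or a side of an output of the procedure, then $|U_0-A|+|V_0\cap A|>n/4$.*

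For each record, fix a linear combination $D$ of its differences whose support is the union of their supports. A generic combination will do. Condition (6) is linear, so $D$ is undetected whenever all the differences are. By Claim 2, (a) fails with probability at most $2\cdot8^\kappa e^{-n/16000}$. This tends to zero, because $(\ln8)/40000<1/16000$.

For fixed $A$, the quantity in (b) is binomial with parameters $n$ and $\frac13$. Hoeffding's inequality (Hoeffding, 1963) says that such a variable falls at least $\eta n$ below its mean with probability at most $e^{-2\eta^2n}$. So (b) fails with probability at most $(2^{\kappa+1}+2)e^{-n/72}$, which also tends to zero. ∘

Fix such times. Let $\Sigma_0$ list all singletons, followed by the distinct sets $P_t$ for $1\le t\le2$.

Suppose that two candidates in a selection both survive $\Sigma_0$, and let $D$ be their difference. Then $D$ vanishes on every $\delta_x$ and on each of these $\delta_{P_t}$. By (1),

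$$\sum_{\{x,y\}\subseteq P_t}D[x,y]=0\qquad(1\le t\le2).$$

The change in this sum at time $t_x$ is the left side of (6). Thus *the difference of two survivors of $\Sigma_0$ is undetected*.

**Claim 4** *There are non-empty sets $U\subseteq U_0$ and $V\subseteq V_0$ with $|U_0-U|+|V_0-V|\le n/4$, and a run, with the following property. For any rooted binary trees on $U$ and $V$, the procedure follows this run on the additive distance of some tree formed by joining their roots with a path and attaching the other taxa to the path, singly or in cherries.*

Start with $U=U_0$, $V=V_0$ and $\Sigma=\Sigma_0$. We follow the procedure round by round, shrinking $U$ and $V$ and extending $\Sigma$. A pair of taxa is *free* if it lies within the current $U$ or within the current $V$. To *remove* a free pair is to delete its taxa from that set.

Let $L_1,\dots,L_N$ be the current selection. Survivors are always taken with respect to the current list. They all have the same row sums. By (1), appending $S$ therefore retains those that maximize $\sum_{\{x,y\}\subseteq S}L_i[x,y]$. Choose a survivor $L_p$, which stays fixed for the round even if it is later eliminated. Then take the following steps.

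1. While some free pair $\{x,y\}$ has
$$\max\{L_i[x,y]:L_i\text{ is a survivor}\}\ne L_p[x,y],$$
append that pair to $\Sigma$ and remove it. From then on, every survivor differs from $L_p$ on that pair.

2. Choose a survivor $L_q$. While some free pair has $L_q[x,y]\ne L_p[x,y]$, remove it, without yet appending it. At the end of this step, every free pair and every survivor $L_i$ satisfy
$$L_i[x,y]\le L_p[x,y]=L_q[x,y].\tag{8}$$

3. Append $U$ and then $V$. By (8), appending $U$ retains exactly those survivors that agree with $L_q$ on all pairs in $U$. These include $L_q$, so the same argument applies to $V$. All survivors now agree on all free pairs.

4. Let $e_1,\dots,e_s$ be the pairs removed from $U$ in this round. Append each $e_i$ and each set $U\cup e_1\cup\dots\cup e_i$. Do the same for $V$.

By step 3 and (1), the remaining survivors agree on $\delta_S$ whenever $S\subseteq U$ or $S\subseteq V$. Every set appended in later rounds is of this kind, so the survivors of this selection will not change again. Take the least surviving index as the outcome, and go on to the next selection.

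When the procedure stops, the run and the pairs $(L_p,L_q)$ form a record. Both members of each pair survive $\Sigma_0$, so all differences of the record are undetected. Each removed pair lies in the support of the difference $L_q-L_p$ for its round, and the removed pairs are disjoint. By Claim 3(a), at most $n/4$ taxa have been removed. Claim 3(b), applied to $\emptyset$ and $X$, gives $|U_0|>n/4$ and $|V_0|>n/4$. So $U$ and $V$ are non-empty.

Finally, append the clades of the given rooted trees on $U$ and $V$. This changes no set of survivors along the run. The list now defines exactly the splits of a binary tree of the stated form, in which the removed pairs are the cherries attached to the path. For small enough $\varepsilon$, the procedure follows the constructed run on the distance (2). ∘

Let $A|B$ be the output of this run. There are three cases.

Suppose that $U$ and $V$ lie on opposite sides, say $U\subseteq A$ and $V\subseteq B$. Then

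$$|U_0-A|+|V_0\cap A|\le|U_0-U|+|V_0-V|\le n/4,$$

contrary to Claim 3(b). So this case does not occur.

Suppose that $U\cup V$ lies on one side. In the trees of Claim 4, a split with $U\cup V$ on one side has at most two taxa on the other. By (S2), $A|B$ is not a split of any of these trees.

Otherwise one of $U,V$ contains taxa $x\in A$ and $y\in B$. Choose its rooted tree so that $\{x,y\}$ is a cherry. The only splits that separate $x$ from $y$ then cut off a single taxon, so again $A|B$ is not a split of the tree.

The procedure therefore violates (S1). □

Theorems 1 and 2 together give the following.

**Corollary 1** *Consider consistent linear procedures whose outputs have at least $k$ taxa on each side.*

*(i) For one round, the least possible number of candidates is $2^{\Theta(n)}$, uniformly for $3\le k\le n/3$.*

*(ii) For fixed $k\ge3$ and $c\ge1$, with at most $n^c$ candidates per round, the least possible number of rounds in the worst case is $\Theta(n/\log n)$.*

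## 4 Equivariant criteria

We now return to the axioms of Bryant (2005). There is one linear score for each object in a family closed under permutations of $X$. The scores are *equivariant* if relabeling both the object and the distances leaves the score unchanged. Under these axioms pairs admit essentially one criterion. Larger splits admit none, even for small $n$.

**Theorem 3** *Let $n\ge6$, and consider a non-empty family of splits, closed under permutations, with at least three taxa on each side. There are no equivariant linear scores, one per split, such that on every additive distance every minimizer is a split of the tree.*

**Proof**

Suppose that there are, and let $F$ be the set of splits that survive the list of all singletons. Members of $F$ have a common row sum $\rho(x)$ at each $x$. By equivariance, $\rho$ is constant on each side of each member of $F$.

If $\rho$ is not constant on $X$, it determines the split. Then $F$ has one member, and extending the list to a tree without that split gives a contradiction.

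So $\rho$ is constant, and $F$ is closed under permutations. Subtracting a common multiple of $\sum_{\{x,y\}}\delta(x,y)$ from all scores, we may assume $\rho=0$.

Take a tree with a vertex whose branches are a cherry $\{x,y\}$ and two sets of sizes $\lfloor(n-2)/2\rfloor$ and $\lceil(n-2)/2\rceil$. List the singletons, then $\{x,y\}$, then the other splits of the tree. A survivor $A|B$ is a split of this tree. We may therefore take $x,y\in B$, and then $a=|A|<|B|=b$.

By equivariance, the score of $A|B$ has one coefficient $\alpha$ within $A$, one coefficient $\beta$ between the sides, and one coefficient $\gamma$ within $B$. The zero row sums give

$$\alpha=-\frac{b}{a-1}\beta,\qquad\gamma=-\frac{a}{b-1}\beta.$$

By (1), this split maximizes the coefficient of $\delta(x,y)$ over $F$. Comparing it with its relabelings gives $\gamma\ge\beta$ and $\gamma\ge\alpha$. The first inequality forces $\beta\le0$. The second forces $\beta\ge0$, since $a<b$.

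The score is thus identically zero, and every relabeling of $A|B$ is also a minimizer. These cannot all be splits of one tree. □

Uniqueness returns if we select a vertex instead of an edge. Weller (2023) showed that NJ finds the internal vertex with the greatest total distance to the taxa. With $H=X$, formula (4) finds the centroid, where that total is least.

**Theorem 4** *Let $n\ge5$ be odd, and take $H=X$ in (4). Let $\hat M$ assign equivariant linear scores to the balanced tripartitions of $X$, and suppose that on every additive distance the central tripartition is its unique maximizer. Then there are constants $\alpha>0$ and $\beta$ such that*

$$\hat M_\delta=\alpha M_\delta+\beta\sum_{\{x,y\}}\delta(x,y).$$

**Proof**

Let $\pi=\{A,B,C\}$ be balanced, and let $S$ be a singleton or a pair within one part. Some tree has $\pi$ as its central tripartition and $S$ as a side of a split. Letting all its other edge lengths tend to zero shows that $\pi$ maximizes $\hat M_{\delta_S}$.

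For singletons, this says that the row sum at $x$ does not depend on $\pi$. By equivariance it does not depend on $x$ either.

For a pair $\{x,y\}$ within a part of $\pi$, it follows from (1) that the coefficient of $\delta(x,y)$ is the least over all balanced tripartitions. By equivariance this least value is a constant $\beta$.

Subtract $\beta\sum_{\{x,y\}}\delta(x,y)$ from every score. What remains of the score of $\pi$ vanishes within parts. By equivariance it has the form $p\,\delta(A,B)+q\,\delta(A,C)+r\,\delta(B,C)$. Its row sums equal a constant $2\alpha$ that does not depend on $\pi$, so

$$p+q=2\alpha|A|,\qquad p+r=2\alpha|B|,\qquad q+r=2\alpha|C|.$$

Solving these equations gives $\alpha M_\delta(\pi)$. There is more than one balanced tripartition, and the central one uniquely maximizes both $M$ and $\hat M$. Hence $\alpha>0$. □

## 5 Discussion

Bryant's theorem fixes the formula once we have decided to select a pair. Theorem 2 accounts for that decision: for large $n$, a consistent linear criterion with polynomially many candidates cannot guarantee anything larger. NJ shows that (S2) cannot be dropped, and a procedure with constant output shows the same for (S1). Condition (S3) asks for both linearity and the use of pairwise distances only. Each of these is needed.

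Suppose that $n\ge7$ and that quadratic scores are allowed. Give each set $A$ of three or four taxa the score

$$\sum_{\{a,a'\}\subseteq A}\ \sum_{\{b,b'\}\subseteq X-A}\big(\delta(a,b)+\delta(a',b')-\delta(a,b')-\delta(a',b)\big)^2.$$

This is an additivity test of the kind used by Bruno et al. (2000). On a tree, a term vanishes exactly when the tree displays the quartet $aa'|bb'$. So the score vanishes exactly when $A$ is a side of a split, and $O(n^4)$ candidates suffice. The spectral partition of Aizenbud et al. (2021) is another consistent, non-linear way to find a split.

Suppose instead that we know the total length $\ell(a,a',b,b')$ of each four-taxon subtree, as in Levy et al. (2006). Replace each squared term by

$$\delta(a,a')+\delta(b,b')+2\,\delta(\{a,a'\},\{b,b'\})-2\,\ell(a,a',b,b').$$

This is zero if the tree displays $aa'|bb'$, and otherwise equals the internal length of the quartet. The scores are now linear in the data, and again $O(n^4)$ candidates suffice.

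Theorem 2 has limits. It counts candidates rather than running time, and a long list of scores can sometimes be optimized without being enumerated. It uses edge lengths of widely different sizes, so it does not cover trees with a bounded ratio of lengths. Nor does it bound the expected cost of a randomized procedure.

Finally, the constant $1/40000$ has not been optimized, and the bound is of asymptotic interest only. For fixed $k\ge3$ and large $n$, the least cost lies between $n/40000$ and $n+2k$. We leave open whether it is $(1+o(1))n$.
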